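\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ep}{\epsilon}
\newcommand{\ta}{\theta}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\exc}{\mathcal E}
\DeclareMathOperator{\diam}{diam}

\title{Chained Slopes: The Cost of Private Global Optimization\\ over Any Compact Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of privately minimizing a sum of Lipschitz losses, without convexity or smoothness, over an arbitrary compact metric space $(\Theta,\rho)$. Under $\ep$-differential privacy, $n$ times the minimax excess empirical risk converges to a limit that is within universal constant factors of $\gamma_2(\Theta,\sqrt\rho)^2/\ep$, where $\gamma_2$ is Talagrand's majorizing measure functional. This limit can be infinite when the usual packing lower bound is finite. We also obtain the sharp answer under concentrated differential privacy. The optimal mechanism uses the same sensitivity assumption as the K-Norm Gradient mechanism, but scores slopes at all scales rather than gradients. We then characterize the spaces on which the excess risk can be made $o_p(n^{-1})$, the accuracy required by classical $m$-estimation theory. For i.i.d.\ data this accuracy is attained even with multiple, degenerate, or non-isolated minima, as in mixture models and neural networks.
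\end{abstract}

\section{Introduction}\label{s:intro}

Statistical summaries of personal data are increasingly released under \emph{Differential Privacy} (DP) \citep{DMNS}. Many such summaries are $m$-estimators: they minimize an objective $\ell_n(\ta;D)=\sum_{i=1}^n\ell(\ta;x_i)$ built from a database $D=(x_1,\dots,x_n)$. A natural measure of what a sanitized estimate $\tilde\ta$ has lost is its \emph{excess},
\[
\exc(\tilde\ta;D)=\ell_n(\tilde\ta;D)-\min_{\ta\in\Theta}\ell_n(\ta;D),
\]
which is $n$ times the excess empirical risk. Standard limit theorems apply to any estimator with excess $o_p(1)$ just as they do to the exact minimizer \citep[Theorem 5.23]{vdV}.

The exponential mechanism \citep{MT} can be used with almost any objective, but it misses this target. Even in regular problems its excess stays of order one, and its noise is comparable to the statistical error \citep{AKRS}; see \citet{CCA} for inference based on its asymptotics. \citet{RA} proposed the \emph{K-Norm Gradient} mechanism (KNG), which samples from a density proportional to $\exp\{-c\|\nabla\ell_n(\ta;D)\|_K\}$, and proved that its noise is negligible for smooth, strongly convex objectives on $\RR^d$. A gradient, however, cannot tell a global minimum from any other critical point. They asked whether KNG can be adapted to multiple minima, and suggested extending it to nonlinear and infinite dimensional parameter spaces.

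In this paper we determine what the assumption behind KNG makes possible in all of these settings. Bounded sensitivity of the gradient means that changing one record changes $\ell_n$ by a Lipschitz function, and this makes sense on any metric space $(\Theta,\rho)$. Our main result is that, for every compact metric space and every $\ep\le1$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \inf_{\tilde\ta\text{ is $\ep$-DP}}\ \sup_{D}\ \EE\,\exc(\tilde\ta;D)\ \asymp\ \frac{\gamma_2(\Theta,\sqrt\rho)^2}{\ep},
\end{equation}
with universal constants, where the records range over all Lipschitz losses with a fixed constant. Here $\gamma_2$ is the functional that governs suprema of Gaussian processes \citep{T87,T14}. If $\Theta$ lies in a Hilbert space, the numerator is therefore comparable to $(\EE\sup_\ta W_\ta)^2$, where $W$ is L\'evy's Brownian motion, with $\EE(W_\ta-W_{\ta'})^2=\rho(\ta,\ta')$. The same functional, with $\rho$ the effective resistance, determines cover times of graphs \citep{DLP}.

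Thus the excess can be kept bounded exactly when $\gamma_2(\Theta,\sqrt\rho)$ is finite. We further show that it can be made to vanish, for all objectives whose near-minimizers cluster together, exactly when this functional vanishes on small balls. With i.i.d.\ data the clustering is automatic under a minimal identifiability condition, because sampling error breaks ties between minima.

At a high level, our mechanism descends through nested partitions of $\Theta$. From a cell $A$ it moves to a subcell $B$ with probability proportional to
\[
\exp\left\{-\ep_A\,\frac{\inf_B\ell_n-\inf_A\ell_n}{\diam A}\right\}.
\]
This slope plays the role of the gradient norm in KNG. The main difficulty is to show that no mechanism can do better than to split its budget among the scales in this way. For that we use a random objective distributed as Brownian motion on a tree inside $\Theta$. The covariance of this process is Lipschitz in each argument, so an exponential tilt toward any given output can be carried out by changing a few records.

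Earlier minimax results concern particular geometries. For a Euclidean ball, \citet{BST} showed that the optimal excess for convex losses is of order $d/\ep$, and the exponential mechanism attains this up to logarithmic factors without convexity; see also \citet{GLOT}. Other non-convex results concern stationary points \citep{LUW}. Negligible noise is known for asymptotically normal statistics \citep{Smith}, and \citet{SBRS} extended KNG to Fr\'echet means on manifolds. We know of no earlier characterization for general metric spaces.

Several of our tools are borrowed. Chaining was combined with exponential weights in online learning by \citet{GG}, and was used for private query release by \citet{BBNS}. Repeated localization is standard in private convex optimization \citep{FKT,ALD}. Our tree construction is Talagrand's. The lower bounds are related to fingerprinting and score attacks \citep{SU,CWZ}, and use an averaging step like that of \citet{BDKT}.

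Section \ref{s:DP} gives the background. Section \ref{s:mech} defines the mechanism and states its optimality and asymptotic properties. Section \ref{s:ex} gives examples, and Section \ref{s:con} discusses limitations. The longer proofs follow the references.

\section{Differential Privacy Background}\label{s:DP}

Two databases of size $n$ are \emph{adjacent} if they differ in one record. A mechanism is a Markov kernel $D\mapsto\mu_D$ with outputs in $\Theta$.

\begin{defn}[\citealp{DMNS,BS}]
A mechanism is $(\ep,\delta)$-DP if $\mu_D(B)\le e^\ep\mu_{D'}(B)+\delta$ for all adjacent $D,D'$ and measurable $B$. It is $\ep$-DP if this holds with $\delta=0$. It satisfies \emph{concentrated} DP, written $\ep$-CDP, if for all adjacent $D,D'$ and all $\alpha>1$ the R\'enyi divergence of order $\alpha$ of $\mu_D$ from $\mu_{D'}$ is at most $\alpha\ep^2/2$.
\end{defn}

The last notion is usually called $\ep^2/2$-zCDP. Every $\ep$-DP mechanism is $\ep$-CDP \citep{BS}.

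Throughout, $(\Theta,\rho)$ is a compact metric space with at least two points, and $B(\ta,r)$ is a closed ball. Losses are continuous in $\ta$ and measurable in $x$. The letters $c,C$ denote positive universal constants unless stated otherwise.

\begin{defn}[Sensitivity]
A loss is \emph{$\rho$-sensitive} if $\ell(\cdot\,;x)-\ell(\cdot\,;x')$ is $1$-Lipschitz for all records $x,x'$. The \emph{universal loss} has as its records all $\frac12$-Lipschitz functions $x:\Theta\to\RR$, with $\ell(\ta;x)=x(\ta)$.
\end{defn}

For continuously differentiable losses on a convex body, the KNG assumption $\|\nabla\ell_n(\ta;D)-\nabla\ell_n(\ta;D')\|_K\le\Delta$ is the same as $\rho$-sensitivity for $\rho(\ta,\ta')=\Delta\|\ta-\ta'\|_{K}^*$, where $\|\cdot\|_K^*$ is the dual norm.

Let $R_n(\Theta,\ep)$ be the infimum over $\ep$-DP mechanisms of $\sup_D\EE\,\exc(\tilde\ta;D)$ for the universal loss. Padding a database with a zero record shows that $R_n$ is nondecreasing in $n$. Write $R(\Theta,\ep)\in[0,\infty]$ for its limit, and define $R^{\rm CDP}(\Theta,\ep)$ in the same way for $\ep$-CDP.

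\begin{defn}[Chaining functionals]
A sequence of partitions $(\mathcal A_j)_{j\ge0}$ of $\Theta$ is \emph{admissible} if $\mathcal A_0=\{\Theta\}$, each partition refines the previous one, and $|\mathcal A_j|\le2^{2^j}$. Let $A_j(\ta)$ be the cell of $\mathcal A_j$ containing $\ta$. For $q\in\{1/2,2/3\}$, set
\[
\Gamma_q(\Theta)=\inf_{(\mathcal A_j)}\ \sup_{\ta\in\Theta}\Big(\sum_{j\ge0}\big(2^j\diam A_j(\ta)\big)^q\Big)^{1/q}.
\]
\end{defn}

We abbreviate $\Gamma=\Gamma_{1/2}$. By the definition of $\gamma_2$, we have $\Gamma(\Theta)=\gamma_2(\Theta,\sqrt\rho)^2$. Let $N(\Theta,r)$ be the number of balls of radius $r$ needed to cover $\Theta$. Then
\begin{equation}\label{eq:entropy}
c\,\sup_{r>0}\,r\log N(\Theta,r)\ \le\ \Gamma_{2/3}(\Theta)\ \le\ \Gamma(\Theta)\ \le\ C\Big(\int_0^{\diam\Theta}\sqrt{\frac{\log N(\Theta,r)}{r}}\,dr\Big)^2 .
\end{equation}
The first inequality keeps one term of the sum. The last is Dudley's entropy bound for the metric $\sqrt\rho$ \citep[Chapter 2]{T14}. The leftmost quantity, divided by $\ep$, is the lower bound given by the usual packing argument \citep{HT}.

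\section{The Chained Slope Mechanism}\label{s:mech}

Take $p=1$ for DP and $p=2$ for CDP, and put $q=p/(p+1)$. Fix an admissible sequence and a finite $S$ with $\sum_j(2^j\diam A_j(\ta))^q\le S$ for all $\ta$. For $A\in\mathcal A_j$, set
\[
w(A)=2^j\diam A,\qquad \ep_A=\ep\,\big(w(A)^q/S\big)^{1/p}.
\]
Start at $A_0=\Theta$. Given $A_j=A$, draw $A_{j+1}$ from the cells $B\in\mathcal A_{j+1}$ inside $A$, with
\begin{equation}\label{eq:step}
\PP(A_{j+1}=B\mid A_j=A)\propto\exp\left\{-\ep_A\,\frac{\inf_B\ell_n-\inf_A\ell_n}{\diam A}\right\}.
\end{equation}
If $A$ is a single point, stay there. The diameters tend to zero, so the closures of the $A_j$ meet in one point. The mechanism releases that point, $\tilde\ta$.

\begin{thm}[Chained Slope Mechanism]\label{thm:upper}
For every $\rho$-sensitive loss, the mechanism is $\ep$-DP if $p=1$ and $\ep$-CDP if $p=2$. For every $n$ and $D$,
\[
\EE\,\exc(\tilde\ta;D)\le(2\log2)\,S^{1/q}/\ep .
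\]
In particular, if $\Gamma_q(\Theta)<\infty$, a suitable admissible sequence gives $\EE\,\exc(\tilde\ta;D)\le2\Gamma_q(\Theta)/\ep$.
\end{thm}

\begin{proof}
Let $D,D'$ be adjacent and $h=\ell_n(\cdot\,;D)-\ell_n(\cdot\,;D')$. For $B\subset A$, the difference $\inf_B\ell_n(\cdot\,;D)-\inf_B\ell_n(\cdot\,;D')$ lies in $[\inf_Ah,\sup_Ah]$, an interval of length at most $\diam A$. Hence step \eqref{eq:step} is $\ep_A$-DP, and also $\ep_A$-CDP. Along every branch, $\sum_j\ep_{A_j}^p\le\ep^p$. For $p=1$, multiplying the probability ratios shows that $(A_1,\dots,A_J)$ is $\ep$-DP. For $p=2$, backward induction on the level bounds its R\'enyi divergence by $\frac\alpha2$ times the maximum of $\sum_j\ep_{A_j}^2$ over branches. Both bounds pass to the whole branch as $J\to\infty$, and $\tilde\ta$ is a continuous function of the branch.

Next, consider probabilities proportional to $e^{-\beta g_i}$ on $m$ points, with $\min_ig_i=0$. Their entropy is at least $\beta\,\EE g$, so $\EE g\le(\log m)/\beta$. Since $1-q/p=q$,
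\[
\EE\Big[\inf_{A_{j+1}}\ell_n-\inf_{A_j}\ell_n\ \Big|\ A_j\Big]\le\frac{(2\log2)\,w(A_j)}{\ep_{A_j}}=\frac{(2\log2)\,S^{1/p}}{\ep}\,w(A_j)^q .
\]
By continuity, the increments on the left sum to $\exc(\tilde\ta;D)$. Finally, $\sum_jw(A_j)^q\le S$ and $1+1/p=1/q$.
\end{proof}

\subsection{Optimality}

The mechanism pays separately for each scale. Our main theorem shows that this is unavoidable.

\begin{thm}[Cost of private global optimization]\label{thm:main}
There are universal constants $c,\ep_0>0$ such that, for every compact metric space $(\Theta,\rho)$,
\begin{align*}
c\,\frac{\gamma_2(\Theta,\sqrt\rho)^2}{\ep}&\le R(\Theta,\ep)\le2\,\frac{\gamma_2(\Theta,\sqrt\rho)^2}{\ep}&&(0<\ep\le1),\\
c\,\frac{\Gamma_{2/3}(\Theta)}{\ep}&\le R^{\rm CDP}(\Theta,\ep)\le2\,\frac{\Gamma_{2/3}(\Theta)}{\ep}&&(0<\ep\le\ep_0).
\end{align*}
Infinite values are allowed. The first lower bound also holds for the limit inferior of the minimax excess under $(\ep,\delta_n)$-DP, for any sequence $\delta_n\to0$.
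\end{thm}

The lower bounds apply to all mechanisms, including those that inspect individual records and not just the objective.

\subsection{Asymptotic Properties}

Theorem \ref{thm:main} rules out vanishing excess in the worst case. We now ask for it along sequences of databases that have no near-ties between distant points.

\begin{defn}
A sequence of databases $D_n$, possibly random, is \emph{localized} if for every $M<\infty$ the diameter of $\{\ta:\exc(\ta;D_n)\le M\}$ tends to zero in probability.
\end{defn}

The minimizers need not converge, and no rate is assumed.

\begin{thm}[Negligible excess]\label{thm:small}
Fix $\ep\in(0,1]$ and consider the condition
\begin{equation}\label{eq:cont}
\lim_{r\to0}\ \sup_{\ta\in\Theta}\ \gamma_2\big(B(\ta,r),\sqrt\rho\big)=0 .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:cont} holds, then every $\rho$-sensitive loss has $\ep$-DP estimators $\tilde\ta_n$ such that $\exc(\tilde\ta_n;D_n)=o_p(1)$ along every localized sequence.
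\item If \eqref{eq:cont} fails, then the universal loss has no such estimators.
\end{enumerate}
\end{thm}

The estimators in part 1 run the chained slope mechanism repeatedly on shrinking balls. Applying \eqref{eq:entropy} to balls shows that \eqref{eq:cont} holds whenever the entropy integral of $\Theta$ is finite.

Random data are localized under a very weak condition. For records drawn from $P$, define the population risk as $\EE_P[\ell(\ta;x)-\ell(\ta_0;x)]$ for a fixed $\ta_0$. The integrand is bounded when the loss is $\rho$-sensitive.

\begin{thm}[Sampling breaks ties]\label{thm:iid}
Let the loss be $\rho$-sensitive and the records i.i.d.\ from $P$. Suppose that $P\{\ell(\ta;x)\ne\ell(\ta';x)\}>0$ for any two distinct minimizers $\ta,\ta'$ of the population risk. Then the databases are localized.
\end{thm}

There may be infinitely many population minimizers, and the risk may be arbitrarily flat or rough near them. When there is curvature at the empirical minimizer, we also recover the $O_p(n^{-1})$ rate of \citet[Theorem 3.2]{RA}, with local growth in place of global strong convexity.

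\begin{prop}[The KNG rate without convexity]\label{prop:rate}
Let $\Theta\subset\RR^d$ and let $\rho$ be given by a norm. The estimators in Theorem \ref{thm:small} can be chosen to have the following additional property. Suppose $D_n$ is localized, with minimizer $\hat\ta_n$, and there are $\alpha,\eta>0$ such that, with probability tending to one, $\exc(\ta;D_n)\ge\alpha n\rho(\ta,\hat\ta_n)^2$ on $B(\hat\ta_n,\eta)$. Then $\rho(\tilde\ta_n,\hat\ta_n)=O_p(n^{-1})$. The estimators do not depend on $\alpha$ or $\eta$.
\end{prop}

\section{Examples}\label{s:ex}

\subsection{Norm Balls and Product Spaces}

For the unit ball of any norm on $\RR^d$, both ends of \eqref{eq:entropy} are of order $d$. So non-convex Lipschitz losses can be minimized with excess $O(d/\ep)$ at every sample size, with no logarithmic factor.

In general the packing bound is not sharp. Let $\Theta=\prod_{j=1}^J\{1,\dots,2^{2^j}\}$, with $\rho(\ta,\ta')=2^{-j}$ when $j$ is the first coordinate at which the points differ. Then $\sup_rr\log N(\Theta,r)\asymp1$. However, in the ranges of Theorem \ref{thm:main},
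\[
R(\Theta,\ep)\asymp J^2/\ep,\qquad R^{\rm CDP}(\Theta,\ep)\asymp J^{3/2}/\ep .
\]
For the upper bounds, let $\mathcal A_j$ fix the first $j-1$ coordinates. For the lower bounds, apply Propositions \ref{prop:pure} and \ref{prop:cdp} to the tree of prefixes.

\subsection{Mixtures, Neural Networks, and Quantile Regression}

In these models different parameters may give the same loss, or the loss may fail to be differentiable. Neither causes difficulty.

\begin{cor}\label{cor:m}
Suppose the entropy integral in \eqref{eq:entropy} is finite, as it is for compact subsets of $\RR^d$ and compact Riemannian manifolds. Let the records lie in a metric space, and let $\ell(\ta;x)$ be continuous in $x$ and $L$-Lipschitz in $\ta$. For every $\ep\in(0,1]$ there are $\ep$-DP estimators, not depending on $P$, such that
\[
\frac1n\sum_{i=1}^n\ell(\tilde\ta_n;x_i)=\min_{\ta\in\Theta}\frac1n\sum_{i=1}^n\ell(\ta;x_i)+o_p(n^{-1})
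\]
for i.i.d.\ records from any $P$ that has full support or a unique population minimizer.
\end{cor}

\begin{proof}
Put $\rho'(\ta,\ta')=2\sup_x|\ell(\ta;x)-\ell(\ta';x)|$ and identify points at distance zero. The loss is $\rho'$-sensitive. Since $\rho'\le2L\rho$, the quotient is compact and has a finite entropy integral, so it satisfies \eqref{eq:cont}. The losses of two distinct points of the quotient differ on a nonempty open set, which has positive probability if $P$ has full support. If the minimizer is unique, the hypothesis of Theorem \ref{thm:iid} is vacuous. Apply Theorems \ref{thm:iid} and \ref{thm:small} on the quotient, and release a representative given by a fixed Borel section.
\end{proof}

The corollary covers $k$-means on a bounded domain, and least squares for neural networks with Lipschitz activations and bounded weights and data. It covers maximum likelihood for finite mixtures whose component densities are continuous, bounded above and away from zero, and uniformly Lipschitz in their parameters, even if the number of components is overspecified. It also covers quantile regression with bounded covariates and a compact parameter set. Whenever \citet[Theorem 5.23]{vdV} applies, $\tilde\ta_n$ has the same linear expansion as the exact minimizer $\hat\ta_n$, so $\tilde\ta_n-\hat\ta_n=o_p(n^{-1/2})$.

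\subsection{Function Spaces}

Let $\Theta$ be the unit H\"older ball of smoothness $s$ on $[0,1]^d$ with the supremum norm, where for integer $s$ the derivatives of order $s-1$ are Lipschitz. It is classical that $\log N(\Theta,r)\asymp r^{-d/s}$ for small $r$, with constants depending on $s,d$. If $s>d$, the entropy integral converges, so $R<\infty$ and Corollary \ref{cor:m} applies.

If $s\le d$, then $R=\infty$. To see this, take $r_j=8^{-j}r_0$ with $r_0$ small. Signed sums of disjoint bumps give $r_j$-separated sets $T_j\subset\Theta\cap B(0,r_j)$ with $\log|T_j|\ge c_{s,d}/r_j$. The points $(t_1+\dots+t_J)/J$, with $t_j\in T_j$, lie in $\Theta$. They are the leaves of a separated tree (Section \ref{s:trees}) with scales $r_j/(2J)$, whose $\frac12$-value is at least $\sqrt{c_{s,d}J/2}$. Now apply Proposition \ref{prop:pure} and let $J\to\infty$. At $s=d$, which includes Lipschitz functions on $[0,1]$, the cost is infinite although the packing bound is finite.

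\section{Conclusions}\label{s:con}

The sensitivity assumption behind KNG is enough for private global optimization, and one geometric quantity determines its cost. Multiple minima do not prevent negligible excess. The size of an infinite dimensional parameter space can, and Theorems \ref{thm:main} and \ref{thm:small} say exactly when.

Our results have three limitations. First, the mechanism needs infima of a non-convex function over cells, so we make no claim of computational efficiency. Second, the upper bound holds for every $n$, but the lower bounds require $n$ to be large in terms of the space. Third, the lower bounds concern the class of all Lipschitz losses, and a particular loss may be easier. Sharp answers at each finite $n$, and for each fixed loss, remain open.

\section{Proofs}

\subsection{Separated Trees}\label{s:trees}

A \emph{separated tree} is a finite rooted tree whose leaves are points of $\Theta$. Each internal node $v$ has $m_v\ge2$ children and a scale $a_v>0$, subject to two conditions:
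\begin{enumerate}
\item leaves below different children of $v$ are at distance at least $a_v$;
\item $a_u\le a_v/2$ for every internal child $u$ of $v$.
\end{enumerate}
Its \emph{$q$-value} is the minimum, over root-to-leaf paths, of $\sum_v(a_v\log m_v)^q$, summed over the internal nodes of the path. A single leaf has value zero.

The next lemma is a form of Talagrand's partitioning argument \citep[Chapter 2]{T14}. We prove it for the exponents that we need.

\begin{lem}\label{lem:tree}
Let $q\in\{1/2,2/3\}$. For nonempty $H\subset\Theta$, let $F(H)$ be the supremum of the $q$-values of separated trees with leaves in $H$. Then $\Gamma_q(\Theta)^q\le CF(\Theta)$.
\end{lem}

\begin{proof}
Assume $F(\Theta)<\infty$, and put $r_k=8^{-k}\diam\Theta$. A tree with two leaves shows that $r_0^q\le CF(\Theta)$.

\emph{Step 1: greedy partitions.} We construct nested finite partitions $\mathcal B_k$ with cells of diameter at most $2r_k$, starting from $\mathcal B_0=\{\Theta\}$. To split $Q\in\mathcal B_k$, set $Q'_1=Q$. While $Q'_i$ is nonempty, choose $t_i\in Q'_i$ so that $H_i=Q'_i\cap B(t_i,r_{k+2})$ satisfies
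\[
F(H_i)\ge\sup_{t\in Q'_i}F\big(Q'_i\cap B(t,r_{k+2})\big)-r_k^q .
\]
Let $Q_i=Q'_i\cap B(t_i,r_{k+1})$ be the child of $Q$ with index $i$, and put $Q'_{i+1}=Q'_i\setminus Q_i$. The points $t_i$ are $r_{k+1}$-separated, so the process stops.

Let $Q^*\in\mathcal B_{k+2}$ lie in $Q_i$. Then $Q^*\subset Q_i\cap B(t,r_{k+2})$ for some $t\in Q_i$. For $l\le i$ we have $Q_i\subset Q'_l$, and hence $F(H_l)\ge F(Q^*)-r_k^q$. The sets $H_1,\dots,H_i$ are at mutual distance at least $a=r_{k+1}/2$ and have diameter at most $a/2$. So for $i\ge2$, trees in these sets can be joined under a root of scale $a$. This gives
\[
F(Q)\ge\big(\tfrac12r_{k+1}\log i\big)^q+F(Q^*)-r_k^q,
\]
which is also true for $i=1$. Let $i_k(\ta)$ be the index of the cell of $\mathcal B_k$ containing $\ta$. Summing over $k$ and telescoping,
\begin{equation}\label{eq:tele}
\sum_{k\ge1}\big(r_k\log i_k(\ta)\big)^q\le CF(\Theta)\qquad\text{for all }\ta .
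\end{equation}

\emph{Step 2: an admissible sequence.} Give the cell of $\mathcal B_k$ containing $\ta$ the weight $\Lambda_k(\ta)=\sum_{l=1}^k\log_2(4i_l(\ta)^2)$. The sum of $2^{-\Lambda}$ over all cells at levels $k\ge1$ is at most $\sum_{k\ge1}(\pi^2/24)^k<1$. Hence at most $2^{2^j}$ cells, including the root, have weight at most $2^j$.

Define $\mathcal A_j$ by grouping points according to the deepest cell of weight at most $2^j$ that contains them. These partitions are nested, and $\mathcal A_0=\{\Theta\}$ because $\Lambda_1\ge2$. If $\Lambda_k(\ta)\le2^j<\Lambda_{k+1}(\ta)$, then $\diam A_j(\ta)\le2r_k$. Using the subadditivity of $x\mapsto x^q$ and the geometric decay of $r_k$,
\[
\sum_j\big(2^j\diam A_j(\ta)\big)^q\le C\sum_{k\ge0}\big(r_k\Lambda_{k+1}(\ta)\big)^q\le C\sum_{l\ge1}\big(r_l\log(4i_l(\ta)^2)\big)^q .
\]
By \eqref{eq:tele} and $r_0^q\le CF(\Theta)$, this is at most $CF(\Theta)$.
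\end{proof}

\subsection{From Trees to Databases}\label{s:data}

Fix a separated tree with leaf set $T$, $|T|\ge2$. Let $V$ be its set of non-root nodes. For $u\in V$, write $a(u)$ for the scale of the parent of $u$. Write $u\preceq t$ if $u$ is on the path to the leaf $t$, including $u=t$. For $y\in\RR^V$, define
\[
f_y(t)=\sum_{u\preceq t}a(u)\,y_u,\qquad t\in T .
\]
Let $\|z\|_\infty\le1$. If $t,t'$ have last common ancestor $v$, then $|f_z(t)-f_z(t')|\le4a_v\le4\rho(t,t')$. Define the record with \emph{label} $z$ to be the $\frac12$-Lipschitz function
\[
x_z(\ta)=\tfrac1{16}\min_{t\in T}\{-f_z(t)+8\rho(\ta,t)\}.
\]
Let $\pi(\ta)$ be a nearest point of $T$, with ties broken in a fixed order. Since $\rho(t,\pi(\ta))\le2\rho(\ta,t)$, we have $16x_z(\ta)\ge-f_z(\pi(\ta))$, with equality on $T$. Therefore, if the labels of a database sum to $y$,
\begin{equation}\label{eq:gap}
16\Big(\ell_n(\ta)-\min_T\ell_n\Big)\ge\max_Tf_y-f_y(\pi(\ta))\qquad\text{for all }\ta\in\Theta .
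\end{equation}

A mechanism could try to detect and ignore the few records that we will change. To prevent this, we hide them among a random number of copies. Fix a finite set $H\subset[-1,1]^V$, an integer $M$, and $n\ge M+4M|H|$. For $y\in\RR^V$ and $U\in\{0,\dots,2M\}^H$, define $D(y,U)$ as follows.
\begin{itemize}
\item For each $h\in H$ there is a block of $2M$ records. The first $U_h$ have label $h$ and the others have label $0$.
\item Each of the remaining $n'=n-2M|H|$ records has label $(y-\sum_hU_hh)/n'$, with its coordinates clipped to $[-1,1]$.
\end{itemize}
If $\|y\|_\infty\le M$, no clipping occurs and the labels sum to $y$.

Given a mechanism, let $p(\cdot\mid y)$ be the law of $\pi(\tilde\ta)$ on $D(y,U)$, with $U$ uniform on $\{1,\dots,M\}^H$. For $h\in H$ and $1\le k\le M$, let $p^{h,k}(\cdot\mid y)$ be its law on $D(y+kh,U+k\mathbf e_h)$, where $\mathbf e_h$ is a coordinate vector. For every $y$ and $U$, these two databases differ in at most $k$ records, since their last $n'$ records coincide. The laws of $U$ and $U+k\mathbf e_h$ are at total variation distance $k/M$, so
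\begin{equation}\label{eq:tv}
{\rm TV}\big(p^{h,k}(\cdot\mid y),\ p(\cdot\mid y+kh)\big)\le k/M .
\end{equation}

\subsection{The Lower Bounds}

\begin{prop}\label{prop:pure}
Let $\ep\le1$, and consider a separated tree with leaf set $T$ and $\frac12$-value $S>0$. There are $n_0$ and $\delta_0>0$ such that, for $n\ge n_0$, every $(\ep,\delta_0)$-DP mechanism for the universal loss has a database on which
\[
\PP\Big(\ell_n(\tilde\ta)-\min_T\ell_n\ge cS^2/\ep\Big)\ge\tfrac1{10}.
\]
\end{prop}

\begin{proof}
Put $b=\diam T$ and $k=\lceil1/\ep\rceil$, so that $1\le k\ep\le2$. By group privacy, databases differing in at most $k$ records satisfy $\mu_D(B)\le e^2\mu_{D'}(B)+ke^2\delta_0$. Let $c_1>0$ be such that the expected maximum of $m\ge2$ independent standard normals is at least $c_1\sqrt{\log m}$.

\emph{Case 1: $c_1S<16\sqrt b$.} Take $t_0,t_1\in T$ at distance $b$. Let $D_i$ consist of $k$ copies of $\rho(\cdot,t_i)/2$ followed by zero functions. Let $\beta_i$ be the probability under $D_i$ that $\rho(\tilde\ta,t_i)\ge b/2$. Then $1-\beta_0\le e^2\beta_1+ke^2\delta_0$, so some $\beta_i$ is at least $1/10$ when $\delta_0$ is small. On that event the excess is at least $kb/4\ge cS^2/\ep$.

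\emph{Case 2: $c_1S\ge16\sqrt b$.} Put $\sigma=c_1S/(16\ep)$, and let $Y_u\sim N(0,\sigma^2/a(u))$ independently for $u\in V$. Then $f_Y(t)$ has variance $\sigma^2\kappa_t$, where $\kappa_t=\sum_{u\preceq t}a(u)\le2b$.

We first bound the optimum. Descend from the root, always choosing the child with the largest $Y_u$. Given that this path reaches $v$, its next term has mean at least $c_1\sigma\sqrt{a_v\log m_v}$. Hence $\EE\max_Tf_Y\ge c_1\sigma S$. By the Gaussian Poincar\'e inequality, the variance of the maximum is at most $2\sigma^2b$. So with probability at least $7/8$,
\begin{equation}\label{eq:opt}
\max_Tf_Y\ge c_1\sigma S-4\sigma\sqrt b\ge\frac{c_1\sigma S}{2}=\frac{c_1^2S^2}{32\ep}.
\end{equation}

We next bound what the mechanism finds. Let $h_t\in\{0,1\}^V$ be the indicator of the path to $t$, and use Section \ref{s:data} with $H=\{h_t:t\in T\}$ and $M\ge k$. Let $\tilde t\sim p(\cdot\mid Y)$. The law of $Y+kh_t$ has density $\exp\{(kf_y(t)-k^2\kappa_t/2)/\sigma^2\}$ with respect to that of $Y$. Therefore, by \eqref{eq:tv} and group privacy,
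\begin{align*}
\EE\exp\Big\{\frac{kf_Y(\tilde t)-k^2\kappa_{\tilde t}/2}{\sigma^2}\Big\}
&=\sum_{t\in T}\EE\,p(t\mid Y+kh_t)\\
&\le e^2\sum_{t\in T}\EE\,p(t\mid Y)+k|T|\Big(\frac1M+e^2\delta_0\Big)\le8,
\end{align*}
if $M$ is large and $\delta_0$ is small. By Markov's inequality, with probability at least $1-8e^{-4}$,
\begin{equation}\label{eq:found}
f_Y(\tilde t)\le kb+\frac{4\sigma^2}{k}\le\frac{2b}{\ep}+4\sigma^2\ep\le\frac{3c_1^2S^2}{128\ep}.
\end{equation}
For large $M$, the events \eqref{eq:opt}, \eqref{eq:found} and $\|Y\|_\infty\le M$ hold together with probability at least $1/2$. On their intersection, \eqref{eq:gap} gives $\ell_n(\tilde\ta)-\min_T\ell_n\ge c_1^2S^2/(2048\ep)$. Some value of $(Y,U)$ therefore gives the required database. The choices of $M$ and $\delta_0$ depend only on the tree and $\ep$.
\end{proof}

\begin{prop}\label{prop:cdp}
There is a universal $\ep_0\in(0,1]$ with the following property. If $\ep\le\ep_0$ and $\Theta$ contains a separated tree of $\frac23$-value $S>0$, then $R^{\rm CDP}(\Theta,\ep)\ge cS^{3/2}/\ep$.
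\end{prop}

\begin{proof}
Put $w_v=a_v\log m_v$. We first arrange that $\sum_vw_v^{2/3}\in[S,2S]$ on every path. If some node has $w_v^{2/3}\ge S$, keep only that node and one leaf below each of its children, and increase $S$ to $w_v^{2/3}$. Otherwise, as soon as the sum along a path reaches $S$, replace each remaining subtree by one of its leaves.

Let $\lambda=c_3S/\ep^2$, where $c_3$ is chosen below, and take $\ep_0$ small enough that $\lambda\ge2S$. Put $\tau_v=\lceil\lambda w_v^{1/3}/a_v\rceil$. Since $\lambda\ge w_v^{2/3}$, the number being rounded is at least $\log m_v\ge\log2$. Thus
\[
\tau_v\ge\log m_v,\qquad\lambda w_v^{1/3}\le a_v\tau_v\le3\lambda w_v^{1/3}.
\]
For each child $u$ of $v$, write $\tau(u)=\tau_v$ and let $Y_u$ be a sum of $\tau(u)$ fair signs, all independent. By the standard lower bound on binomial tails, the expected maximum of $m\ge2$ independent sums of $\tau\ge\log m$ signs is at least $c_2\sqrt{\tau\log m}$, for a universal $c_2>0$. Greedy descent gives
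\[
\EE\max_Tf_Y\ge c_2\sqrt\lambda\,S .
\]

Use Section \ref{s:data} with $H=\{-1,1\}^V$ and $M\ge\max_v\tau_v$, and let $\tilde t\sim p(\cdot\mid Y)$. Let $s\in H$ collect the first sign of each sum. Then $Z=Y-s$ is independent of $s$. Also $\EE[s_u\mid Y]=Y_u/\tau(u)$, and $\tilde t$ is independent of $s$ given $Y$. Hence
\[
\EE f_Y(\tilde t)=\EE\varphi_s(\tilde t),\qquad\varphi_s(t)=\sum_{u\preceq t}a(u)\tau(u)s_u .
\]
For each fixed $t$, the variable $\varphi_s(t)$ has mean zero and variance at most $18\lambda^2S$.

By CDP at order $2$ and joint convexity, the $\chi^2$-divergence of $p^{s,1}(\cdot\mid Z)$ from $p(\cdot\mid Z)$ is at most $e^{\ep^2}-1\le2\ep^2$. The Cauchy--Schwarz inequality gives
\[
\sum_t\varphi_s(t)\,p^{s,1}(t\mid Z)\le\sum_t\varphi_s(t)\,p(t\mid Z)+\sqrt2\,\ep\Big(\sum_t\varphi_s(t)^2\,p(t\mid Z)\Big)^{1/2}.
\]
Take expectations. By independence the first term on the right has mean zero, and the second has mean at most $6\ep\lambda\sqrt S$. By \eqref{eq:tv},
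\[
\EE f_Y(\tilde t)\le6\ep\lambda\sqrt S+\frac2M\max_{s,t}|\varphi_s(t)| .
\]
Apply \eqref{eq:gap} and let $M\to\infty$ to obtain
\[
16R^{\rm CDP}(\Theta,\ep)\ge c_2\sqrt\lambda\,S-6\ep\lambda\sqrt S=(c_2\sqrt{c_3}-6c_3)\,S^{3/2}/\ep .
\]
Choose $c_3=(c_2/12)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are Theorem \ref{thm:upper}. For the lower bounds, take the supremum over trees in Propositions \ref{prop:pure} and \ref{prop:cdp} and apply Lemma \ref{lem:tree}. If $\delta_n\to0$, then for each fixed tree $\delta_n\le\delta_0$ for all large $n$, which gives the last assertion.
\end{proof}

\subsection{Negligible Excess}

\begin{proof}[Proof of Theorem \ref{thm:small}, part 1]
Condition \eqref{eq:cont} implies $\Gamma(\Theta)<\infty$. Indeed, by compactness $\Theta$ splits into at most $2^{2^{j_0}}$ sets with finite $\Gamma$, for some $j_0$. Take $\mathcal A_j=\{\Theta\}$ for $j\le j_0$, and for $j>j_0$ take the union of the level $j-1$ partitions of these sets.

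Choose radii with $r_0=\diam\Theta$ and $0<r_{k+1}\le r_k/2$, and positive budgets with $\sum_k\ep_k\le\ep$. Put
\[
G_k=\sup_\ta\Gamma(B(\ta,2r_k)),\qquad e_k=2G_k/\ep_k .
\]
We require $\sum_ke_k<\infty$. By \eqref{eq:cont} this can be arranged, for example with $\ep_k=2^{-k-1}\ep$ and radii for which $G_k\le4^{-k}$ when $k\ge1$.

Set $B_0=\Theta$. Given $B_k$, obtain $\ta_{k+1}$ by running the mechanism of Theorem \ref{thm:upper} on $B_k$ with budget $\ep_k$. Let $B_{k+1}$ be the ball of radius $2r_{k+1}$ about the point nearest to $\ta_{k+1}$ in a fixed finite $r_{k+1}$-net. For $k\ge1$,
\[
B(\ta_k,r_k)\subset B_k\subset B(\ta_k,3r_k).
\]
Hence $\ta_k$ converges to a point $\tilde\ta$ with $\rho(\tilde\ta,\ta_k)\le6r_k$. By composition, $\tilde\ta$ is $\ep$-DP.

Let $E_k=\ell_n(\ta_{k+1})-\min_{B_k}\ell_n$. Then $E_k\ge0$ and $\EE E_k\le e_k$. For $k\ge1$ we have $\ta_k\in B_k$, so $\ell_n(\ta_{k+1})\le\ell_n(\ta_k)+E_k$. It follows that $\exc(\ta_m)\le\sum_{k<m}E_k$. It also follows that $\exc(\tilde\ta)\le\sum_{k\ge m}E_k$ whenever $B_m$ contains a global minimizer.

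Fix $m\ge1$ and a localized sequence. For every $M>0$, the probability that $B_m$ contains no global minimizer is at most
\[
M^{-1}\sum_ke_k+\PP\big(\diam\{\ta:\exc(\ta;D_n)\le M\}>r_m\big).
\]
This probability therefore tends to zero. For $t>0$ we obtain $\limsup_n\PP(\exc(\tilde\ta;D_n)>t)\le t^{-1}\sum_{k\ge m}e_k$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}, part 2]
Suppose \eqref{eq:cont} fails. By Lemma \ref{lem:tree}, there is $S>0$ such that for each $k$ some ball $B(o_k,1/k)$ contains a separated tree of $\frac12$-value at least $S$. Let $n_k$ be the sample size supplied by Proposition \ref{prop:pure} for this tree. For large $n$, choose $k=k(n)\to\infty$ with $kn_k\le n$.

Fix the last $n-n_k$ records to be $\frac12(\rho(\cdot,o_k)-1/k)_+$. Any $\ep$-DP estimator is then an $\ep$-DP function of the first $n_k$ records. Choose these by Proposition \ref{prop:pure}. The added records are nonnegative and vanish on the leaves of the tree, so $\PP(\exc(\tilde\ta_n;D_n)\ge cS^2/\ep)\ge1/10$. On the other hand,
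\[
\exc(\ta;D_n)\ge\ell_n(\ta)-\ell_n(o_k)\ge\frac n2\Big\{\Big(1-\frac2k\Big)\rho(\ta,o_k)-\frac1k\Big\},
\]
so the sequence $D_n$ is localized.
\end{proof}

The next proof combines the antichain argument of \citet{Erdos} with a covering argument like the one \citet{KP} use to show that a Gaussian process has a unique maximizer.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Fix $M$, and let $L_n=\{\ta:\exc(\ta;D_n)\le M\}$. We show that any $\ta\ne\ta'$ have neighborhoods $O,O'$ such that $\PP(L_n\text{ meets both }O\text{ and }O')\to0$. For each $r>0$, finitely many products $O\times O'$ cover the compact set of pairs at distance at least $r$, so this suffices.

The functions $\ell(\cdot\,;x)-\ell(\ta_0;x)$ are uniformly bounded and equicontinuous, so the law of large numbers holds uniformly on $\Theta$. If $\ta$ or $\ta'$ is not a population minimizer, then a small neighborhood of it misses $L_n$ with probability tending to one.

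Suppose both are minimizers. Then $g(x)=\ell(\ta;x)-\ell(\ta';x)$ has mean zero and is not almost surely zero. So there is $\eta>0$ such that $X_+=\{g\ge3\eta\}$ and $X_-=\{g\le0\}$ both have probability at least some $\beta>0$. Let $O,O'$ be the open balls of radius $\eta$ about $\ta,\ta'$, and put $W=\inf_O\ell_n-\inf_{O'}\ell_n$. Replacing a record in $X_-$ by one in $X_+$ adds to $\ell_n$ a $1$-Lipschitz function $h$ with $h(\ta)-h(\ta')\ge3\eta$. This increases $W$ by at least $(h(\ta)-\eta)-(h(\ta')+\eta)\ge\eta$.

Write $P=\beta P(\cdot\mid X_+)+\beta P(\cdot\mid X_-)+(1-2\beta)P_0$ for a probability measure $P_0$. We may generate the data by marking each record with probability $2\beta$. For a marked record, draw one candidate from each conditional law and choose between them with a fair coin. Draw unmarked records from $P_0$.

Condition on everything except the coins, and let $m$ be the number of marked records. The set of coin outcomes with $|W|\le M$ contains no chain with more than $2M/\eta+1$ elements, so it is a union of at most that many antichains. By Sperner's theorem its probability is at most
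\[
(2M/\eta+1)\,2^{-m}\binom m{\lfloor m/2\rfloor}.
\]
Since $m\to\infty$ in probability, $\PP(|W|\le M)\to0$. Finally, $|W|\le M$ whenever $L_n$ meets both $O$ and $O'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Here constants may depend on $d,\ep,\alpha$ and $\diam\Theta$. In the construction for Theorem \ref{thm:small}, take $r_k=2^{-k}r_0$, $k_n=\lceil\log_2n\rceil$, and
\[
\ep_k=\frac\ep8\big\{(k+1)^{-2}+(|k-k_n|+1)^{-2}\big\}.
\]
These budgets sum to less than $\ep$. By \eqref{eq:entropy}, $G_k\le Cr_k$, so
\[
e_k\le C2^{-k}\min\{k+1,\ |k-k_n|+1\}^2 .
\]
This is bounded by a summable sequence that does not depend on $n$, so the proof of part 1 of Theorem \ref{thm:small} still applies.

Fix $M>0$ and an integer $l\ge1$, and put $m=k_n-l$. By localization and the growth assumption, with probability tending to one,
\[
\exc(\ta;D_n)\ge\min\{\alpha n\rho(\ta,\hat\ta_n)^2,\ M\}\qquad\text{for all }\ta .
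\]
On this event, suppose $E_k<\min\{\alpha nr_{k+1}^2,M\}$ for all $k<m$. If $k<m$ and $\hat\ta_n\in B_k$, then $\exc(\ta_{k+1})=E_k$, so $\rho(\ta_{k+1},\hat\ta_n)<r_{k+1}$ and $\hat\ta_n\in B_{k+1}$. By induction, $\rho(\tilde\ta,\hat\ta_n)\le7r_m\le C2^l/n$.

By Markov's inequality, the supposition fails with probability at most
\[
\sum_{k<m}\Big(\frac{e_k}M+\frac{e_k}{\alpha nr_{k+1}^2}\Big)\le\frac CM+C\sum_{i>l}(i+1)^22^{-i}.
\]
This is arbitrarily small for large $M$ and $l$, which proves the claim.
\end{proof}

\end{document}
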